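# Closed-Form Prediction Sets from Splines: Every Order for Density Cutoffs, Order Two for HPD Cutoffs at Generic Knots

Claude

*Autonomous unpublished manuscript*

## Abstract

The conformal regression method SPICE models densities by splines of degree at most four, so that their level sets come from a formula. We ask how accurate a spline of any bounded degree can be if its prediction sets must be expressible by radicals. The answer depends on the conformal score.

For the highest predictive density (HPD) score there is a barrier, which already appears for an explicit bimodal density. Whatever the shapes of the pieces, and for almost every placement of the $K$ knots, closed-form sets force uniform error $\Omega(K^{-2})$ and, at some coverage level, excess length $\Omega(K^{-4})$. Linear splines attain both rates.

For the negative density (ND) score there is no barrier. For every $r$, free-knot splines whose pieces are compositions of boundedly many cubics approximate every $C^r$ density with error $O(K^{-r})$ and have closed-form sets. With knots fixed in advance, no bounded degree beats the worst-case rate $K^{-5}$ of quartics. All results concern approximation at a fixed covariate value.

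**Table 1.** Best uniform error with $K$ knots and bounded degree. The lower bounds are worst case over smooth densities.

| CLOSED-FORM SETS | KNOTS | ERROR | SOURCE |
|---|---|---|---|
| HPD | free, outside a null set | $\Theta(K^{-2})$ | Theorems 1, 2 |
| ND, by compositions of quadratics | free | $\Theta(K^{-3})$ | Theorem 4 |
| ND | fixed in advance | $\Theta(K^{-5})$ | Theorem 4 |
| ND | free | $O(K^{-r})$ for any $r$, with degree depending on $r$ | Theorem 3 |

## 1 INTRODUCTION

A density model used for conformal prediction has two jobs. It must be accurate, and its level sets must be easy to find. Diamant et al. (2023) designed SPICE to do both. A neural network outputs the positions and heights of the knots of a spline, and the degree is capped at four because polynomial equations are solvable by radicals up to that degree.

SPICE supports two scores. The ND score targets marginal size, and its sets are computed by formula. The HPD score targets conditional coverage, and its sets are approximated by bisection.

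This design raises two questions. Is the accuracy of quartics the most that closed-form ND sets permit? And could a better family of pieces give closed-form HPD sets as well? We show that the ND construction can be improved to every order. The HPD construction, at generic knot positions, cannot be taken beyond the order of linear splines.

### 1.1 Spline Prediction Set Background

We fix the covariate and write $f$ for the conditional density on $[0,1]$ and $P_f$ for its law. Our lower bounds constrain the spline itself, so they apply to every encoder.

A *shape* of degree at most $N$ with $K$ knots is a list $q=(q_1,\dots,q_{K-1})$ of real polynomials of degree at most $N$, positive at $0$ and $1$, with $q_j(1)=q_{j+1}(0)$. The *widths* $w_1,\dots,w_{K-1}$ are positive and sum to one. With knots $t_1=0$ and $t_{j+1}=t_j+w_j$, the spline density is
$$g_{q,w}(y)=\frac1Z\max\Big\{q_j\Big(\frac{y-t_j}{w_j}\Big),0\Big\},\qquad y\in[t_j,t_{j+1}],$$
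where $Z$ normalizes the integral. In SPICE the height module outputs $q$ and a separate position module outputs $w$. "Almost every $w$" refers to Lebesgue measure on the simplex.

Remove from $(0,\infty)$ the knot heights and the critical values of the $q_j$ on $[0,1]$. We call the remaining intervals *bands*. As $c$ ranges over a band, the solutions $s\in(0,1)$ of the equations $q_j(s)=c$ are analytic functions of $c$, which we call *crossings*. The points $t_j+w_js$ are the interior endpoints of the set $\{g_{q,w}\ge c/Z\}$. The model mass of this set is
$$u=\frac1Z\sum_j w_jF_j(c),\qquad F_j(c)=\int_0^1q_j(s)\mathbf 1\{q_j(s)\ge c\}\,ds. \tag{1}$$
On a band with a crossing, $du/dc<0$. Conformal calibration with the ND score prescribes the level $c/Z$. Calibration with the HPD score prescribes the mass $u$.

### 1.2 Desiderata

**Closed form.** An algebraic function of a variable $v$ is *radical* if it lies in a field obtained from $\mathbb C(v)$ by finitely many root extractions. A spline has *closed-form ND sets* if every crossing is radical in $c$. It has *closed-form HPD sets* if every crossing is radical in $u$.

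This definition is generous. A formula may have any length, and may depend in any way on the spline and the band. Allowing exponentials, logarithms and trigonometric functions would not enlarge the class, since an algebraic function expressible in those terms is radical (Khovanskii, 2014).

**Accuracy.** We use the uniform error $\|g-f\|_\infty$, and also a criterion that depends only on the prediction sets. For $u\in(0,1)$, let $C_u(g)$ be the smallest set of the form $\{g\ge c\}$ with $P_f$-probability at least $u$. This is the set returned by ideal calibration. The *excess length* of $g$ is
$$\mathcal E(g,f)=\sup_{0<u<1}\big(|C_u(g)|-\mathrm{opt}_f(u)\big),\qquad \mathrm{opt}_f(u)=\inf\{|S|:P_f(S)\ge u\}.$$
The supremum reflects the fact that SPICE fits one density for all coverage levels.

Our contributions are as follows.

- At generic widths, closed-form HPD sets limit splines of every bounded degree to the accuracy of linear splines on a class of multimodal analytic densities. With enough modes, an exact solver for equations of any fixed degree does not remove this limit.
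- Linear splines attain the limit, and their HPD sets can be computed exactly in $O(K)$ operations.
- With free knots, closed-form ND sets are compatible with every order of approximation. Degree twelve suffices for order six.
- At bounded degree, the ND construction cannot do without free knots, and its cubics cannot be replaced by quadratics.

## 2 THE LIMITS OF CLOSED-FORM PREDICTION SETS

### 2.1 Overview

Each endpoint of an ND set solves an equation involving one piece. A piece may therefore have high degree, provided it is a composition of solvable maps.

The HPD equation (1) couples all the pieces that meet the level. Varying the widths moves a hyperplane across the curve $c\mapsto(F_j(c))_j$, and solvability forces that curve to have degree at most four. We show that among any four endpoints, each alone in its piece, two must then be affine functions of one another. The spline cannot follow the curvature of the true relation between those endpoints.

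### 2.2 HPD Conformal Score

#### 2.2.1 The Second-Order Barrier

A density $f$ is *$m$-admissible* if the following hold.

1. It is positive and real-analytic on a neighborhood of $[0,1]$.
2. For some $\lambda$, the equation $f(y)=\lambda$ has at least $m$ solutions in $(0,1)$ with $f'(y)\neq0$.
3. The identity is the only algebraic function $\varphi$ from a subinterval of $[0,1]$ into $[0,1]$ with $f\circ\varphi=f$.

Condition 3 excludes exact algebraic symmetries. It holds whenever $f\propto e^yP(y)$ for a polynomial $P$ that is positive on $[0,1]$. Indeed, $f\circ\varphi=f$ makes $e^{\varphi(y)-y}$ algebraic, so $\varphi(y)=y+a$. Comparing leading coefficients in $e^aP(y+a)=P(y)$ then gives $a=0$.

For example, the bimodal density
$$f(y)\propto e^y\{1+64y(1-y)(2y-1)^2\}$$
is $4$-admissible. The right side is below $3$ at $0,\frac12,1$ and above $4$ at $\frac14,\frac34$.

**Theorem 1.** *Let $f$ be $4$-admissible and $N\ge1$. There is $\gamma=\gamma(f,N)>0$ with the following property. For every $K$, every shape $q$ of degree at most $N$ with $K$ knots, and almost every $w$: if $g=g_{q,w}$ has closed-form HPD sets, then*
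$$\|g-f\|_\infty\ge\gamma K^{-2}\qquad\text{and}\qquad\mathcal E(g,f)\ge\gamma^2K^{-4}.$$
*The same holds if formulas may also use roots of arbitrary polynomials of degree at most $D\ge5$, provided $f$ is $(2^{D^2}+1)$-admissible.*

The proof is in Appendices A.1–A.4. For the quadratic model implemented in SPICE, it gives a simple test.

**Corollary 1.** *Suppose a shape of degree two has a band with crossings in two quadratic pieces whose vertex heights differ. Then for almost every $w$ the spline does not have closed-form HPD sets.*

#### 2.2.2 Linear Splines Attain the Barrier

**Theorem 2.** *Every linear spline has closed-form HPD sets, computable with $O(K)$ arithmetic operations and comparisons and one square root. If $f$ is positive, nonconstant and analytic near $[0,1]$, there are linear splines $g$ with at most $K$ knots such that*
$$\|g-f\|_\infty=O(K^{-2}),\qquad \mathcal E(g,f)=O(K^{-4}).$$

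See Appendix A.5 for the proof.

### 2.3 Negative Density Conformal Score

#### 2.3.1 Closed-Form Splines of Every Order

**Theorem 3.** *For every integer $r\ge2$ there is $L=L(r)$ with the following property. For every density $f\in C^r[0,1]$ and every $K\ge2$, there is a positive spline density $g$ with at most $K$ knots, each piece a composition of at most $L$ real polynomials of degree at most three, such that*
$$\|g-f\|_\infty\le CK^{-r}.$$
*Here $C$ depends only on $r$ and $\|f\|_{C^r}$. For $r=6$, each piece may instead be a polynomial of degree at most four composed with one of degree at most three.*

The pieces are polynomials, so the normalizing constant is exact. Their level sets are found by solving one factor at a time. Thus $g$ has closed-form ND sets, computable with $O_r(K)$ arithmetic operations, comparisons and root extractions.

**Corollary 2.** *Let $f$ be positive, nonconstant and analytic near $[0,1]$. For every $a>0$ there is a degree bound for which splines with closed-form ND sets achieve $\mathcal E(g,f)=O(K^{-a})$.*

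Both results are proved in Appendices A.6–A.7. Theorem 3 assumes nothing about the critical points of $f$. They are the main difficulty, because our compositions reproduce Taylor expansions only where $f'\ne0$.

#### 2.3.2 Free Knots and Cubics Are Needed

**Theorem 4.** *For every $N$ there is $\gamma_N>0$ such that the following hold for splines of degree at most $N$.*

1. *For any $K$ prescribed knots there is a quintic density $f$, with $\frac12\le f\le\frac32$ and all derivatives of positive order bounded by one, such that every spline on these knots with closed-form ND sets has $\|g-f\|_\infty\ge\gamma_NK^{-5}$.*
2. *Let $f\propto1+y+y^3/12$. Every spline with $K$ free knots whose pieces are compositions of real polynomials of degree at most two has $\|g-f\|_\infty\ge\gamma_NK^{-3}$.*

Quartic and quadratic interpolation on uniform knots attain these rates. The proof is in Appendix A.8.

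## 3 RELATED WORK

Diamant et al. (2023) is the closest work. They prove universal approximation without a rate, and show that $4M+2$ knots express any one union of $M$ intervals. The optimality of the two scores comes from Lei and Wasserman (2014), Sadinle et al. (2019) and Izbicki et al. (2022). More recently, Gao et al. (2025) gave distribution-free volume guarantees against unions of intervals, and Ohn (2026) developed a minimax theory for conformal highest-density sets. Those results concern statistical error, whereas ours concern the cost of an exact formula.

The same degree cap appears in normalizing flows. Durkan et al. (2019) invert cubic splines analytically, and Gerdes and Cheng (2026) use the Abel–Ruffini theorem to limit the degree of their rational bijections. Ritt (1922) classified the polynomials invertible by radicals: they are the compositions of power maps, Chebyshev polynomials and polynomials of degree at most four. The use of composition is therefore classical. What Theorem 3 adds is the rate at bounded depth for arbitrary, possibly non-monotone, $C^r$ targets.

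Galois theory has been used to rule out formulas in geometric optimization (Bajaj, 1988), in graph drawing (Bannister et al., 2014, who also consider bounded-degree root solvers), and for optimal approximation constants (Filipović et al., 2026). Corollary 1 is a result of that kind. Theorem 1 goes further by constraining every solvable shape and converting the constraint into a sharp rate. We know of no earlier bound of this type for prediction sets.

Several tools are borrowed. Lemma 1 applies the uniform position theorem (Arbarello et al., 1985). Lemma 4 adapts the Chow–Rashevskii argument from control theory (Jurdjevic, 1997). Appendix A.7 combines adaptive bisection (DeVore, 1998) with a van der Corput sublevel estimate (Carbery et al., 1999). The algorithm in Theorem 2 is the median search of Brucker (1984). The Schwarzian obstruction in Theorem 4 is familiar from interval dynamics (Singer, 1978).

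## 4 DISCUSSION

The two scores call for different choices of degree. With the ND score, learned knots make it possible to pass the quartic rate while keeping exact sets. With the HPD score, the choice on multimodal targets is between the accuracy of linear splines and numerical root finding. Bisection is inexpensive, so Theorem 1 is best read as an explanation of why SPICE needs it.

Theorem 1 permits any restriction on the height module, but it leaves the widths generic. It does not cover a model that ties the widths to the shapes so as to stay in the exceptional null set. It also does not cover unimodal targets or non-polynomial pieces. These cases remain open.

Our proof gives no useful bound on $L(r)$, and integrating a piece by expansion takes time exponential in $L(r)$. The degree-twelve construction is the natural candidate for experiments. We make no claim that likelihood training finds the splines constructed here.

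## 5 CONCLUSION

Degree four is not the boundary of closed-form spline prediction for either score. With a density cutoff and free knots, every order of approximation is available. With a mass cutoff and generic knots, the worst-case order is two at every bounded degree, and linear splines already achieve it.

# Supplementary Materials

## A PROOFS

In Appendices A.1–A.4, formulas may use radicals and roots of polynomials of degree at most $D\ge4$. The case $D=4$ is that of radicals alone. Call a shape *solvable* if the set of widths for which it has closed-form HPD sets is not null.

### A.1 Solvability Bounds the Degree of the Mass Curve

Fix a band with a crossing. Let $E$ be the field generated over $\mathbb C$ by its crossings. It is a finite extension of $\mathbb C(c)$. Each $F_j$ is a polynomial in the crossings, so
$$E_0=\mathbb C(F_1,\dots,F_{K-1})\subseteq E.$$

**Lemma 1.** *If the shape is solvable, then $[E_0:\mathbb C(F_j)]\le D$ for every nonconstant $F_j$.*

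We use two standard results.

- *Uniform position* (Arbarello et al., 1985, Chapter III, §1). For an irreducible complex projective curve of degree $\delta$, the monodromy group of the generic hyperplane section, equivalently its Galois group, is $S_\delta$. For a degenerate curve one applies this inside its linear span.
- *Bertini–Noether* (Fried and Jarden, 2008, §9.4). An absolutely irreducible polynomial with coefficients in a finitely generated $\mathbb C$-domain stays absolutely irreducible under all specializations outside a proper algebraic subset.

*Proof.* The Zariski closure $\Gamma$ of the image of $F=(F_j)_j$ is an irreducible curve with function field $E_0$. Let $\delta$ be its degree. A hyperplane not containing $\Gamma$ meets it in at most $\delta$ points, so $[E_0:\mathbb C(F_j)]\le\delta$. It suffices to rule out $\delta>D$.

Suppose $\delta>D$. Treat $w$ as a vector of indeterminates and put $v=w\cdot F$. By uniform position, the normal closure of $E_0(w)/\mathbb C(w,v)$ has group $S_\delta$. Extend the constants to the algebraic closure $\Omega$ of $\mathbb C(w)$. The group becomes a normal subgroup $H$ of $S_\delta$. It is transitive, because $\Gamma$ remains irreducible over $\Omega$. Since $\delta\ge5$, it contains $A_\delta$.

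Apply Bertini–Noether to the minimal polynomial of a primitive element of this normal closure over $\Omega(v)$. For every complex vector $w$ outside a proper algebraic set, the normal closure of $E_0/\mathbb C(w\cdot F)$ then has group $H$. This property is invariant under rescaling $w$, so it holds for almost every $w$ in the simplex.

By solvability, one such $w$ gives closed-form HPD sets. By (1), $\mathbb C(u)=\mathbb C(w\cdot F)$. Hence $E_0$ lies in a tower over $\mathbb C(w\cdot F)$ whose steps are radical or have degree at most $D$. Every composition factor of $H$ is therefore cyclic or has order at most $D!$. But $A_\delta$ is a nonabelian simple group of order $\delta!/2>D!$. ∎

### A.2 Solvable Shapes Have Few Kinds of Endpoint

Call a crossing *solitary* if it is the only crossing of its piece in the band. Call crossings $s_1,s_2$ *equivalent* if $s_2=as_1+b$ for constants $a\ne0$ and $b$.

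**Lemma 2.** *In each band of a solvable shape, the solitary crossings form at most three equivalence classes if $D=4$, and at most $2^{D^2}$ classes in general.*

*Proof.* Index the solitary crossings and their pieces by $i$. Let $d_i=\deg q_i$ and $Q_i'=q_i$. Changing the sign of $F_i$ or adding a constant does not affect any field, so we may take
$$q_i(s_i)=c,\qquad F_i=Q_i(s_i),\qquad dF_i=c\,ds_i.$$
Put $\delta_i=[E_0:\mathbb C(F_i)]$, which is at most $D$ by Lemma 1. Computing $[E:\mathbb C(F_i)]$ through $E_0$ and through $\mathbb C(s_i)$ gives
$$\delta_i=\kappa\Big(1+\frac1{d_i}\Big),\qquad \kappa=\frac{[E:\mathbb C(c)]}{[E:E_0]}. \tag{2}$$

**Case 1: crossings of equal degree are always equivalent.** By (2), different classes have different values of $\delta_i$, so there are at most $D$ classes. The ratio of any two of these values is less than two. At most two elements of $\{1,2,3,4\}$ can satisfy this, which settles the case $D=4$.

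**Case 2: $s_1,s_2$ are inequivalent and $d_1=d_2=d$.** The pair $(x,y)=(s_1,s_2)$ lies on an irreducible component $X$ of the plane curve $q_1(x)=q_2(y)$. Its degree $n$ satisfies $2\le n\le d$.

The top-degree form of $X$ divides a form $\alpha x^d-\beta y^d$ with $\alpha\beta\ne0$. So $X$ meets the line at infinity transversally in $n$ distinct smooth points, and its asymptotes have distinct slopes. At each of these points $1/x$ is a local parameter. They are the only poles of $F_1$, and each has order $d+1$.

Let $k=[\mathbb C(s_1,s_2):\mathbb C(F_1,F_2)]$, and consider the corresponding degree-$k$ map of smooth projective curves. The function
$$\rho=\frac{dy}{dx}=\frac{dF_2}{dF_1}$$
belongs to $\mathbb C(F_1,F_2)$. At a point at infinity it equals the slope of the asymptote. Thus $F_1$ and $\rho$ together separate each point at infinity from every other point. The map is therefore totally ramified there, and every nonzero function in $\mathbb C(F_1,F_2)$ has order divisible by $k$ at that point. In particular $k\mid d+1$.

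At one such point, expand
$$y=ax+b+b'x^{-\mu}+\cdots,\qquad b'\ne0,\quad\mu\ge1.$$
The term $b'x^{-\mu}$ exists because $X$ is not a line. Then $\rho-a$ vanishes to order $\mu+1$, so $k\le\mu+1$. The asymptote meets $X$ there with multiplicity $\mu+1$, so Bézout's theorem gives $\mu+1\le n$. Since $F_1$ has degree $n(d+1)$ on $X$, we obtain
$$k\mid d+1,\qquad k\le n\le d,\qquad \delta_1\ge\frac{n(d+1)}k\ge d+1. \tag{3}$$

*Suppose $D=4$.* Then $d\in\{2,3\}$. If $d=2$, then (3) gives $n=2$, $k=1$ and $\delta_1\ge6$, which is impossible. So $d=3$, and (3) forces $k=n=2$ and $\delta_1=4$. The cubic curve $q_1(x)=q_2(y)$ thus has a conic component, and its other component is a line. Hence $q_2=q_1\circ\ell$ for an affine map $\ell$, and $s_2$ is equivalent to a root of $q_1(x)=c$.

Now (2) gives $\kappa=3$. The number $\delta_i=3+3/d_i$ is an integer at most four, so every $d_i$ equals three. The previous paragraph therefore applies to every $s_i$ inequivalent to $s_1$. Every solitary crossing is equivalent to one of the three roots of $q_1(x)=c$.

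*For general $D$*, let $M=E_0(s_1)$. By (3), $[M:\mathbb C(c)]\le\delta_1d<D^2$. Each derivative $ds_i/dc=c^{-1}\,dF_i/dc$ lies in $M$. The average of the conjugates of $s_i$ over $M$ has the same derivative, so it differs from $s_i$ by a constant. Hence $s_i\in M$.

An intermediate field of $M/\mathbb C(c)$ is determined by the set of embeddings of $M$ that fix it. There are therefore at most $2^{D^2}$ such fields. Finally, if $\mathbb C(s_i)=\mathbb C(s_j)$, then $s_i$ and $s_j$ are related by a Möbius map. Both have their pole at the unique pole of $c$, so that map is affine. ∎

*Proof of Corollary 1.* If a quadratic piece has two crossings, symmetry about its vertex gives $F_i=\pm2Q_i(s_i)+\text{constant}$ for either crossing. So the derivation of (3) applies whether or not the crossings are solitary. Equivalent crossings would give equal vertex heights. The two given crossings are thus inequivalent, and (3) yields $\delta_1\ge6$. By Lemma 1 with $D=4$, the shape is not solvable. ∎

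### A.3 Accurate Splines Order Points Almost Correctly

Let $f$ be positive, analytic and nonconstant. Put $S_\lambda=\{f\ge\lambda\}$ and $A=1+\|f\|_\infty+\|f'\|_\infty$. For every measurable $S$,
$$\int_{S_\lambda}(f-\lambda)-\int_S(f-\lambda)=\int_{S\triangle S_\lambda}|f-\lambda|. \tag{4}$$
If $P_f(S)=P_f(S_\lambda)$, the left side equals $\lambda(|S|-|S_\lambda|)$. The sets $S_\lambda$ attain $\mathrm{opt}_f$, which is continuous.

**Lemma 3.** *Let $0<\eta<\min f$, and suppose $\|g-f\|_\infty\le\eta$ or $\mathcal E(g,f)\le\eta^2$. Call $y$ ordinary if $g$ is strictly monotone on $[y-\eta,y+\eta]\subseteq[0,1]$.*

*(a) There is a nondecreasing $\tau$ such that $|f(y)-\tau(g(y))|\le A\eta$ for all ordinary $y$.*

*(b) On any interval where $g$ is constant, $f$ varies by at most $2A\eta$. Also $|\{g=0\}|\le\eta$.*

*Proof.* Under the first hypothesis, both parts are immediate with $\tau(c)=c$. Assume the second, and define $\tau(c)\in[\min f,\max f]$ by $P_f(S_{\tau(c)})=P_f(g\ge c)$.

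Let $y$ be ordinary, $S=\{g\ge g(y)\}$ and $\lambda=\tau(g(y))$. Then $u=P_f(S)$ lies in $(0,1)$, and $S=C_u(g)$ up to a null set. By (4),
$$\int_{S\triangle S_\lambda}|f-\lambda|\le\|f\|_\infty\eta^2.$$
If $|f(y)-\lambda|>A\eta$, then $f-\lambda$ has constant sign and modulus above $\|f\|_\infty\eta$ on $[y-\eta,y+\eta]$. One half of this interval lies in $S$ and the other outside it, so one half lies in $S\triangle S_\lambda$. This contradicts the bound and proves (a).

If $|\{g=c\}|>0$, let $u$ decrease to $u_0=P_f(g>c)$. Eventually $C_u(g)=\{g\ge c\}$, while $|\{g>c\}|\ge\mathrm{opt}_f(u_0)$. Hence $|\{g=c\}|\le\mathcal E(g,f)\le\eta^2$. Since $\eta<1$, this gives (b). ∎

### A.4 Proof of Theorem 1

Let $m=4$ if $D=4$, and $m=2^{D^2}+1$ otherwise. By admissibility, there are disjoint open intervals $J_1,\dots,J_m$ whose images under $f$ share a point and on which $|f'|$ is bounded below. Let $Y_i$ be the inverse of $f|_{J_i}$, and put $\varphi_{ij}=Y_j\circ f|_{J_i}$.

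By condition 3, no $\varphi_{ij}$ with $i\ne j$ is affine. These maps are analytic, so we can fix a compact interval $T\subset\bigcap_if(J_i)$ of positive length and a constant $\beta>0$ such that
$$|f'|\ge\beta\text{ on }J_i,\qquad|\varphi_{ij}''|\ge\beta\text{ on }Y_i(T)\quad(i\ne j).$$

Suppose the theorem fails for $\gamma=1/n$, for every $n$. Then there is a sequence of splines $g$ with solvable shapes satisfying one of the hypotheses of Lemma 3 with $\eta=K^{-2}/n$. Here $g$, $K$ and $\eta$ depend on $n$, which we take large.

**Step 1: tracking $m$ endpoints.** Cut $[0,1]$ at the knots, and at the zeros of each nonconstant piece and of its derivative. There are at most $2NK$ cut points. So $T$ contains an open interval $T_1$ of length
$$\ell=\frac{|T|}{2NK+1}$$
that contains the $f$-value of no cut point. Note that $\eta/\ell\to0$.

By Lemma 3(b), $g$ is nonconstant on each $Y_i(T_1)$. It is therefore a positive polynomial with nonvanishing derivative there.

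Let $T_2$ and $T_3$ be the closed middle half and middle quarter of $T_1$. Points of $Y_i(T_2)$ are at distance at least $\ell/(4A)>\eta$ from the ends of $Y_i(T_1)$, so they are ordinary. Put $I=g(Y_1(T_3))$.

Take $y\in Y_1(T_3)$ and $c=g(y)$. At the two ends of $Y_i(T_2)$, the value of $f$ is at least $\ell/8>2A\eta$ below and above $f(y)$, respectively. By Lemma 3(a), the values of $g$ there lie below and above $c$. Hence there is a unique $y_i(c)\in Y_i(T_2)$ with $g(y_i(c))=c$, and it is analytic in $c\in I$.

Lemma 3(a) also gives $|f(y_i(c))-f(y_j(c))|\le2A\eta$. Consequently,
$$|y_j(c)-\varphi_{ij}(y_i(c))|\le\frac{2A\eta}\beta,\qquad |y_i(I)|\ge\frac{\ell/4-4A\eta}{A}\ge\frac\ell{8A}. \tag{5}$$

**Step 2: these endpoints are solitary.** We claim that for large $n$, and all $i$ and $c\in I$, the point $y_i(c)$ is the only solution of $g=c$ in its piece.

Otherwise, pass to a subsequence with $i$ fixed on which there is a second solution. Let $[a,b]$ be the interval between the two solutions, and let $p$ be the polynomial with $g=\max(p,0)$ on it. By Step 1, $b-a\ge\ell/(4A)$, so $\eta=o(b-a)$.

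Let $p_n(z)$ be $p(a+(b-a)z)-c$, rescaled to have supremum norm one on $[0,1]$. Along a further subsequence, $a\to a_*$, $b\to b_*$ and $p_n\to p_*$ coefficientwise. The limit $p_*$ is nonzero and vanishes at $0$ and $1$. So there are $z_1\ne z_2$ in $(0,1)$ at which $p_*$ has the same value and nonzero derivative. Let $\psi$ be the local algebraic function with $p_*\circ\psi=p_*$ and $\psi(z_1)=z_2$.

For large $n$, $p_n$ is strictly monotone on fixed neighborhoods of $z_1$ and $z_2$. For each $z$ near $z_1$, there are points $z_n'\to\psi(z)$ with $p_n(z_n')=p_n(z)$. Since $|\{g=0\}|\le\eta=o(b-a)$, truncation affects at most a vanishing end segment of each neighborhood. The points
$$y=a+(b-a)z,\qquad y'=a+(b-a)z_n'$$
are therefore eventually ordinary, with $g(y)=g(y')$. Lemma 3(a) gives $|f(y)-f(y')|\le2A\eta$.

If $a_*=b_*$, both points eventually lie in $J_i$. Taking $z=z_1$, we get $\beta(b-a)|z_1-z_n'|\le2A\eta$, which contradicts $\eta=o(b-a)$.

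If $a_*<b_*$, passing to the limit gives
$$f(a_*+(b_*-a_*)z)=f(a_*+(b_*-a_*)\psi(z))$$
for all $z$ near $z_1$. This contradicts condition 3, and the claim follows.

**Step 3: two endpoints are affinely related.** Choose a band that meets the interior of the interval of unnormalized levels $ZI$. By Step 2, the functions $y_1,\dots,y_m$ give $m$ solitary crossings in this band. By Lemma 2, some $y_j$ is an affine function of some other $y_i$. By analyticity, this relation holds on all of $I$.

By (5), $\varphi_{ij}$ is then within $2A\eta/\beta$ of an affine function on a subinterval of $Y_i(T)$ of length $\ell/(8A)$. The second difference at the ends and midpoint of that subinterval gives
$$\frac\beta4\Big(\frac\ell{8A}\Big)^2\le\frac{8A\eta}\beta.$$
So $K^2\eta$ is bounded below by a positive constant. This contradicts $K^2\eta=1/n$. ∎

### A.5 Proof of Theorem 2

**Computation.** For a linear piece, $F_j(c)$ has the form $a-bc^2$ on each of the at most three intervals determined by its two knot heights. So on each band, (1) is solved by one square root.

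To locate the band, maintain an interval containing the cutoff and a list of the pieces with a knot height in its interior. Store the total contribution of all other pieces as one expression $a-bc^2$. Evaluate (1) at the median of the interior heights, and keep the side that contains the cutoff. With linear-time median selection, a round costs time proportional to the number of interior heights and at least halves that number. The total cost is $O(K)$.

When no interior heights remain, solve the stored equation and clip the result to the interval. If the stored expression is constant, the cutoff is an endpoint of the interval. One more pass over the pieces outputs the set.

**Accuracy.** Split $[0,1]$ at the finitely many zeros of $f'$, and halve each resulting interval. On a half of length $H$, place knots at distances $H(l/n)^2$, $0\le l\le n$, from its outer end. We may take $n\asymp K$. Let $G$ be the linear interpolant of $f$. Then $\|G-f\|_\infty=O(n^{-2})$, and the same holds for its normalization $g$.

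The function $G$ has no flat pieces. So $C_u(g)=\{G\ge c\}$ has probability exactly $u$, with $c\ge\min f$. Choose $\lambda$ with $P_f(S_\lambda)=u$. By (4) at level $c$,
$$c\,(|C_u(g)|-|S_\lambda|)=\int_{S_\lambda}(f-c)-\int_{C_u(g)}(f-c)\le\int_{C_u(g)\triangle S_c}|f-c|.$$
On each interval of the initial splitting, $f$ and $G$ are strictly monotone and agree at the knots. The symmetric difference is thus confined to one cell there. If that cell has length $h$, then on the symmetric difference
$$|f-c|\le|f-G|\le\varepsilon:=h^2\max_{\rm cell}|f''|.$$

An outermost cell has $h\le n^{-2}$ and contributes at most $h\varepsilon=O(n^{-6})$. Any other cell lies between distances $x$ and $4x$ from the outer end, and has $h\le3\sqrt x/n$. If $f'$ vanishes to order $k\ge0$ at that end, then $|f'|\asymp x^k$ and $|f''|=O(x^{k-1})$ on the cell. Its contribution is at most
$$\frac{2\varepsilon^2}{\min_{\rm cell}|f'|}=O(h^4x^{k-2})=O(n^{-4}).$$
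These bounds are uniform in $u$. ∎

### A.6 Compositions of Cubics Realize All Taylor Expansions

**Lemma 4.** *For each $r\ge2$ there are $L_0$, $B\ge1$ and $\theta\in(0,1]$ with the following property. For every $J(x)=x+\sum_{k=2}^ra_kx^k$ with $|a_k|\le1$, some composition $R$ of at most $L_0$ real polynomials $x+ax^2+bx^3$ satisfies*
$$R'(x)>0,\qquad|R(x)-J(x)|\le Bx^{r+1}\qquad(0\le x\le\theta).$$
*For $r=6$, one may instead take $R=Q\circ\omega$ with $\deg Q\le4$ and $\deg\omega\le3$.*

*Proof.* It suffices to obtain $R\equiv J\pmod{x^{r+1}}$ with the degree and coefficients of $R$ bounded uniformly in $J$.

The polynomials $x+\sum_{k=2}^ra_kx^k$ with real coefficients form a nilpotent Lie group under composition modulo $x^{r+1}$. Its exponential and logarithm are polynomial maps. Its Lie algebra has basis $X_k=x^k\partial_x$, $2\le k\le r$. Since $[X_2,X_k]=(k-2)X_{k+1}$, up to the sign convention, this algebra is generated by $X_2$ and $X_3$.

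Let $H$ be the subgroup generated by the flows of $X_2$ and $X_3$. The span of the vectors $\mathrm{Ad}(h)X_k$, for $h\in H$ and $k\in\{2,3\}$, is invariant under $\mathrm{Ad}(H)$. It is therefore invariant under bracketing with $X_2$ and $X_3$, so it is the whole algebra. Choose a basis $\mathrm{Ad}(h_i)X_{k_i}$. Then
$$\Psi(v)=\prod_{i=1}^{r-1}h_i\exp(v_iX_{k_i})h_i^{-1}$$
maps a small closed ball about zero diffeomorphically onto a neighborhood of the identity.

Write $\Psi$ as a finite product of factors $\exp(\alpha X_k)$ with $k\in\{2,3\}$. Replace each factor by the $n$-fold composition of $x+\alpha x^k/n$. Because $\log(x+\tau x^k)=\tau X_k+O(\tau^2)$, the replacement equals $\exp(\alpha X_k+O(1/n))$, uniformly for bounded $\alpha$. The resulting maps converge to $\Psi$ uniformly on the ball. By stability of the Brouwer degree, the image of one of them contains a neighborhood of the identity.

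Finally, the conjugation $R(x)\mapsto\zeta^{-1}R(\zeta x)$ preserves the form of the factors and multiplies $a_k$ by $\zeta^{k-1}$. For a fixed large $\zeta$, the conjugated neighborhood contains the unit cube. This proves the first claim.

For $r=6$, let $\omega=x+ax^2+bx^3$. By Lagrange inversion, the coefficients of $x^5$ and $x^6$ in $\omega^{-1}$ are
$$A_5=14a^4-21a^2b+3b^2,\qquad A_6=-14a(3a^4-6a^2b+2b^2).$$
On the unit circle, $A_5$ has four zeros, at $b/a^2=(21\pm\sqrt{273})/6$, and changes sign at each. The factor $3a^4-6a^2b+2b^2$ is negative for the smaller ratio and positive for the larger. So $A_6$ is nonzero at these four points and alternates in sign around the circle. The map $(A_5,A_6)$ therefore has winding number $\pm2$.

Give $a$ weight one and $b$ weight two. The coefficients of $x^5$ and $x^6$ in $J\circ\omega^{-1}$ equal $A_5$ and $A_6$ plus terms of lower weight. Substitute $(\zeta a,\zeta^2b)$, and divide these coefficients by $\zeta^4$ and $\zeta^5$. As $\zeta\to\infty$, the resulting map converges to $(A_5,A_6)$, uniformly on the unit disc and uniformly in $J$. For a fixed large $\zeta$, it thus has a zero in the disc.

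For the corresponding $\omega$, we have $J\circ\omega^{-1}\equiv Q\pmod{x^7}$ with $\deg Q\le4$. Hence $Q\circ\omega\equiv J$, and all coefficients are bounded. ∎

### A.7 Proof of Theorem 3 and Corollary 2

Rescale $f$ so that it and its first $r$ derivatives are bounded by one. Let $h_0\le1$ be a power of two, and put $\varepsilon=h_0^r$. For a dyadic interval $[x,x+h]$ with $h\le h_0$, define
$$b_k=|f^{(k)}(x)|h^k,\qquad\mathcal K=\{2\le k\le r-1:b_k>\varepsilon\},\qquad\sigma=\max_{k\in\mathcal K}\Big(\frac{b_k}{b_1}\Big)^{1/(k-1)}.$$
Call the interval *good* if $\mathcal K$ is empty, or if $b_1>0$, $\sigma\le\theta$ and $b_1\sigma^r\le\varepsilon$. Otherwise call it *bad*.

**Step 1: a good interval needs one piece.** By Taylor's theorem, for $z\in[0,1]$ the value $f(x+hz)$ is within $\varepsilon$ of
$$f(x)+f'(x)hz+\sum_{k\in\mathcal K}\frac{f^{(k)}(x)h^k}{k!}z^k.$$
If $\mathcal K$ is empty, linear interpolation has error at most $2\varepsilon$.

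Otherwise, this polynomial equals $f(x)+f'(x)h\sigma^{-1}J(\sigma z)$ for some $J$ as in Lemma 4. Replacing $J$ by $R$ changes it by at most $Bb_1\sigma^r\le B\varepsilon$. The result is strictly monotone in $z$.

Compose it with the affine map that makes it agree with $f$ at both endpoints. By monotonicity, this correction is largest at an endpoint. The final error is at most $2(B+1)\varepsilon$. All affine maps can be absorbed into the first and last factors.

**Step 2: on a bad interval, $f'$ is small.** Take $k\in\mathcal K$ attaining $\sigma$, or any $k\in\mathcal K$ if $b_1=0$. We claim that
$$\Big(\frac{b_1}{b_k}\Big)^{1/(k-1)}\le\frac1\theta\Big(\frac{b_k}\varepsilon\Big)^{1/(r-k+1)}. \tag{6}$$
Since $b_k>\varepsilon$, this is clear if $b_1=0$ or $\sigma>\theta$. In the remaining case $\varepsilon<b_1\sigma^r=b_k\sigma^{r-k+1}$, which again gives (6).

**Step 3: there are $O(1/h_0)$ bad intervals over all scales.** Fix $k$, $h$ and a power of two $\mu\le1$. We count the bad intervals of length $h$ with this $k$ and with $\mu\le|f^{(k)}(x)|<2\mu$. Put
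$$V=(2\mu h^k/\varepsilon)^{1/(r-k+1)}.$$
Such intervals exist only if $V>1$. By (6), their left endpoints satisfy
$$|f'(x)|\le2\mu\,(hV/\theta)^{k-1}. \tag{7}$$

Divide $[0,1]$ into $O(\mu^{-1/(r-k)})$ intervals of length at most $(\mu/4)^{1/(r-k)}$. On each, $f^{(k)}$ is within $\mu/4$ of a Taylor polynomial $p$ of degree less than $r-k$. There the set $\{|p|\ge3\mu/4\}$ has at most $r$ components. Hence $\{|f^{(k)}|\ge\mu\}$ is covered by $O(\mu^{-1/(r-k)})$ intervals on which $|f^{(k)}|\ge\mu/2$.

Suppose one of these covering intervals contains $\nu\ge k$ of the left endpoints being counted. We can choose $k$ of them with pairwise distances at least $\Delta=h\lfloor(\nu-1)/(k-1)\rfloor$. The divided difference of $f'$ at these points equals $f^{(k)}(\xi)/(k-1)!$ for some $\xi$ in the covering interval. Using (7) in Lagrange's formula for the divided difference gives
$$\frac\mu{2(k-1)!}\le\frac{2k\mu\,(hV/\theta)^{k-1}}{\Delta^{k-1}}.$$
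Thus $\nu=O(V)$. This bound also holds when $\nu<k$, since $V>1$.

For given $k,h,\mu$, the count is therefore $O(\mu^{-1/(r-k)}V)$. Its sum over $h\le h_0$ is geometric. Writing $\chi=\mu/h_0^{r-k}$, that sum is
$$O\big(h_0^{-1}\chi^{\frac1{r-k+1}-\frac1{r-k}}\big).$$
The condition $V>1$ requires $\chi>1/2$. The exponent is negative and $\chi$ is a power of two, so the sum over $\mu$ is $O(1/h_0)$. Summing over $k$ completes the count.

**Step 4: assembly.** Start with the uniform partition of mesh $h_0$, and bisect bad intervals until none remains. By Step 3, this ends with $O(1/h_0)$ intervals. By Step 1, we obtain a continuous spline with error $O(h_0^r)$.

Undo the rescaling of $f$, add a constant of order $h_0^r$ to make the spline exceed $f$, and normalize. The normalizing constant is $1+O(h_0^r)$, so the error remains $O(h_0^r)$. Taking $1/h_0\asymp K$ proves the theorem for large $K$. The uniform density handles bounded $K$. ∎

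*Proof of Corollary 2.* Let $\varepsilon=\|g-f\|_\infty$ and $P_f(S_\lambda)=u$. The set $\{g\ge\lambda-\varepsilon\}$ contains $S_\lambda$, so it contains $C_u(g)$. Hence $C_u(g)\subseteq S_{\lambda-2\varepsilon}$, and
$$\mathcal E(g,f)\le\sup_\lambda|\{\lambda-2\varepsilon\le f<\lambda\}|=O(\varepsilon^{1/k}).$$
Here $k-1$ is the largest order of a zero of $f'$ on $[0,1]$, or zero if there is none. Apply Theorem 3 with $r\ge\max(2,ka)$. ∎

### A.8 Proof of Theorem 4

**Fixed knots.** Let $\pi(z)=z^5-5z$. It has four simple critical points with distinct critical values. Its monodromy group is transitive and generated by transpositions, so it is $S_5$.

We claim that every polynomial $p$ of degree at most $N$ sufficiently close to $\pi$ has nonsolvable monodromy. Fix loops in the $c$-plane that generate the monodromy of $\pi$. By Rouché's theorem, for $c$ near these loops, the equation $p(z)=c$ has exactly five roots in a fixed large disc. They are simple and close to the roots of $\pi(z)=c$. Perturb the loops to avoid the critical values of $p$. They then generate a subgroup that preserves these five roots and acts on them as $S_5$. This proves the claim.

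The polynomial $p(z)-c$ is irreducible over $\mathbb C(c)$. If one root is radical, its monodromy group is solvable. So every $p$ of degree at most $N$ with a radical inverse branch satisfies $\sup_{[-1,1]}|p-\pi|\ge\epsilon_N$, for some $\epsilon_N>0$.

Some piece has the form $[y_0-h,y_0+h]$ with $h\ge1/(2K)$. Let
$$f(y)=a+10^{-3}h^5\,\pi\big((y-y_0)/h\big),$$
with $a$ chosen to make $f$ a density. The stated bounds on $f$ and its derivatives hold.

If $\|g-f\|_\infty<1/2$, this piece of $g$ is not truncated. It is either constant or has a radical crossing. Decrease $\epsilon_N$ so that the bound above also covers constants. Rescaling then gives $\|g-f\|_\infty\ge10^{-3}\epsilon_Nh^5$.

**Quadratic factors.** The Schwarzian derivative $\mathsf Sp=p'''/p'-\frac32(p''/p')^2$ satisfies
$$\mathsf S(p_1\circ p_2)=(\mathsf Sp_1\circ p_2)(p_2')^2+\mathsf Sp_2.$$
It is nonpositive for real polynomials of degree at most two. It is therefore nonpositive for their compositions wherever the derivative is nonzero.

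For the given $f$, both $f'$ and
$$\mathsf Sf=\frac{1-y^2/2}{2(1+y^2/4)^2}$$
are bounded below by positive constants on $[0,1]$. Take a piece of length at least $1/K$, and suppose $K^3\|g-f\|_\infty$ is small. Then this piece is not truncated, and $g-f$ is a polynomial of degree at most $\max(N,3)$ on it.

By Markov's inequality, the first three derivatives of $g-f$ are $O_N(K^3\|g-f\|_\infty)$ there. If $K^3\|g-f\|_\infty$ is below a suitable $\gamma_N$, then $g'>0$ and $\mathsf Sg>0$ on the piece. This is a contradiction. ∎
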